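# Subset Selection under Noise: The Price of a Small Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the best $k$ out of $n$ items often has to be done with noisy evaluations. The PONSS algorithm of Qian et al. assumes that a better subset receives the larger evaluation with probability at least $1/2+\delta$. Its guarantee needs $n^{\Omega(1/\delta)}$ evaluations, and majority voting reduces this to $O(n/\delta^2)$. This paper studies how far the cost can fall for monotone submodular objectives. We first prove that any constant approximation ratio needs $\Omega(k/(\delta\log^4k))$ evaluations, for $k\le cn$ and $k^{-1/5}\le\delta\le c$, where $c>0$ is a constant. In the same range, algorithms that only compare fresh pairs of evaluations need $\Omega(k/\delta^2)$. We then give an algorithm that comes arbitrarily close to the ratio $1-1/e$ with $O(n\log^3(1/\delta)/\delta)$ evaluations, provided that $k$ exceeds a fixed polynomial in $1/\delta$. Thus, when $k$ is a small constant fraction of $n$ and $n^{-c}\le\delta\le c$, the optimal cost is $n/\delta$ up to logarithmic factors, whereas fresh pairwise comparisons cost $\Theta(n/\delta^2)$.

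## 1 Introduction

Subset selection asks for at most $k$ of $n$ items that maximize an objective $f$. Maximum coverage and influence maximization are two examples in which $f$ is monotone and submodular. For such objectives the greedy algorithm has ratio $1-1/e$ [2], and a sampled version comes arbitrarily close to this ratio with $O(n)$ exact evaluations [3]. Nearly linearly many exact evaluations are also necessary [4, 5].

In applications the evaluations are often noisy. Earlier studies treat adversarial errors [6], persistent random noise [7, 8], and fresh unbiased samples or preference queries [9, 10]. Qian, Shi, Yu, Tang and Zhou [1] introduced an ordinal assumption: if $f(S)>f(T)$, then a fresh evaluation of $S$ exceeds a fresh evaluation of $T$ with probability at least $1/2+\delta$. We call $\delta$ the *margin*. If the relative error is also at most $\epsilon$, their algorithm PONSS reaches the ratio $\frac{1-\epsilon}{1+\epsilon}(1-1/e)$ on submodular objectives with constant probability. This guarantee [1, Theorem 5] needs more than $(nk^2)^{1+1/(2\delta)}$ iterations. The later algorithm PORE [11] addresses the cost of PONSS empirically.

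A standard combination does much better. Inserting the noisy tournament of Feige et al. [12] into sampled greedy gives $O(n/\delta^2)$ evaluations. To our knowledge, this is the best bound available under the margin assumption. It looks optimal, since ordering just two subsets can take $\Omega(1/\delta^2)$ evaluations.

However, the assumption must hold for all pairs at once, and a long chain of random variables cannot satisfy it while revealing so little. We quantify this effect in both directions, with the following results.

• First, we construct noise with margin $\delta$ under which any constant ratio needs $\Omega(k/(\delta\log^4k))$ evaluations (**Theorem 1**). This holds for $k\le cn$ and $k^{-1/5}\le\delta\le c$, on coverage functions, and for every fixed $\epsilon>0$. Algorithms restricted to *duels*, the fresh pairwise comparisons used in the tournament of PONSS, need $\Omega(k/\delta^2)$ evaluations.

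• Second, we give an algorithm for monotone submodular objectives with ratio arbitrarily close to $1-1/e$. It uses $O(n\log^3(1/\delta)/\delta)$ evaluations whenever $k\ge\mathrm{poly}(1/\delta)$ (**Theorem 2**), and needs no bound on the magnitude of the noise.

• Third, the bounds meet when $k$ is a small constant fraction of $n$ and $n^{-c}\le\delta\le c$. The optimal cost is then $n/\delta$ up to logarithmic factors, and it is $\Theta(n/\delta^2)$ for duels (**Corollary 1**).

Section 2 defines the model. Sections 3 to 5 present the duel-based baseline, the lower bound and the new algorithm, and Section 6 concludes. Three lemmas are proved in the supplementary material at the end.

## 2 Noisy Subset Selection

Let $V$ be a set of $n$ items, and write $f(v\mid X)=f(X\cup\{v\})-f(X)$. Throughout, $f(\emptyset)=0$, $f$ is monotone, and $f$ is submodular, i.e., $f(v\mid X)$ does not increase as $X$ grows. Let $OPT=\max_{|X|\le k}f(X)$. An algorithm has *ratio* $\alpha$ if its output $X$ satisfies $|X|\le k$ and $\mathbb E f(X)\ge\alpha\cdot OPT$.

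Each evaluation of $S$ returns an independent draw $F(S)$ from an unknown distribution that depends only on $S$. The algorithm knows $n$, $k$ and $\delta$. Its *cost* is its expected number of evaluations on the worst instance.

**Definition 1** (Margin [1, Eq. (5)]). *The noise has margin $\delta\in(0,1/2)$ if*
$$\Pr(F(S)>F(T))\ge 1/2+\delta\quad\text{whenever } f(S)>f(T).\tag{1}$$

Our lower bound also respects the multiplicative noise model of [1]:
$$(1-\epsilon)f(S)\le F(S)\le(1+\epsilon)f(S).\tag{2}$$

**Definition 2** (Duel). *A duel evaluates two chosen subsets afresh and reports only which evaluation is larger. An algorithm is duel-based if it accesses $F$ only through duels.*

For distributions $D,D'$ on an ordered set, define
$$\mathrm{adv}(D,D')=\mathbb E\,\mathrm{sign}(Y-Y'),\qquad Y\sim D,\ Y'\sim D'\text{ independent}.$$
This form extends bilinearly to signed measures. It is antisymmetric, and $|\mathrm{adv}(g,g')|\le\|g\|_1\|g'\|_1$.

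## 3 The Duel-Based Greedy Algorithm

This section collects known tools [3, 12].

A *reliable comparison* with error $p$ takes the majority of $\lceil\delta^{-2}\ln(1/p)\rceil$ duels. By Hoeffding's inequality, it orders two subsets correctly with probability at least $1-p$. If their $f$ values are equal, either answer counts as correct.

A *tournament* among $N$ subsets is a knock-out competition whose $j$-th round uses error $\eta2^{-j}$. It returns a best subset with probability at least $1-\eta$, and it uses $O(N\delta^{-2}\log(1/\eta))$ duels. From now on, $\eta\in(0,1/10)$.

Fix an optimal subset $X^*$ of size $k$, and let
$$\Psi(X)=\frac1k\sum_{v\in X^*}f(v\mid X),\qquad \Phi(X)=\frac1n\sum_{v\in V}f(v\mid X).$$
Both functions are nonincreasing in $X$, and $k\Psi(X)\ge OPT-f(X)$.

A *duel step* draws $\lceil(n/k)\ln(1/\eta)\rceil$ independent uniform items $v$. It runs a tournament among the sets $X\cup\{v\}$ and replaces $X$ by the winner. The sample meets $X^*$ with probability at least $1-\eta$, and the first sampled item of $X^*$ is uniform in $X^*$. The first sampled item overall is uniform in $V$. The expected gain is therefore at least
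$$(1-\eta)^2\max\{\Psi(X),\Phi(X)\}.\tag{3}$$
Performing $k$ duel steps from the empty set gives the baseline.

**Proposition 1.** *Under Eq. (1), a duel-based algorithm has ratio $1-1/e-2\eta$ and cost $O_\eta(n/\delta^2)$.*

## 4 The Lower Bound

We need many distributions that are ordered with a margin but are hard to tell apart. Part (a) of Lemma 1 is the obvious construction, which reveals the true level with probability $\sqrt\mu$. Part (b) reduces the information in a sample from about $\sqrt\mu$ to about $\mu$.

Part (b) uses two known ideas. The order of $k$ numbers can be represented by inner products of unit vectors with margin $\Omega(1/\log k)$ [13, 14]. Also, the form $\mathrm{adv}$ acts like a rotation on suitable perturbations of a fair die, as in the study of intransitive dice [15].

**Lemma 1.** *Let $k\ge1$, $0<\mu\le1$ and $L=\ln(8k)$. For each of the following properties, there are atomless distributions $D_0,\dots,D_k$ on $[0,1)$ that have it.*

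*(a) $\mathrm{adv}(D_x,D_{x'})=\mu$ for all $x>x'$.*

*(b) $\mathrm{adv}(D_x,D_{x'})\ge\mu$ for all $x>x'$, and some distribution $D_*$ satisfies $\mathrm{KL}(D_x\|D_*)=O(\mu L^4)$ for all $x$.*

*Proof.* (a) Cut $[1/3,2/3)$ into $k+1$ equal intervals, numbered from 0. With probability $\sqrt\mu$, let $D_x$ be uniform on interval $x$. Otherwise let it be uniform on $[0,1/3)\cup[2/3,1)$. By symmetry, only the event that both samples lie in the middle third contributes to the advantage, which is thus $\mu$. The divergence of each $D_x$ from the average distribution is $\sqrt\mu\ln(k+1)$.

(b) Let $d=\lceil32L^3\rceil$ and $\beta=\sqrt{48dL\mu}$. If $\beta>1/2$, then $1/\sqrt\mu=O(L^2)$, and the distributions of (a) already suffice. Assume $\beta\le1/2$.

Draw $\omega$ with density $1/(L\omega)$ on $[1/(2k),4]$. Since $|\int_z^\infty\frac{\sin u}{u}du|\le2/z$, every $z\in\{1,\dots,k\}$ satisfies
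$$\mathbb E\sin(\omega z)=\frac1L\int_{z/(2k)}^{4z}\frac{\sin u}{u}\,du\ge\frac1L\Big(\frac\pi2-\frac12-\frac12\Big)\ge\frac1{2L}.$$
By Hoeffding's inequality, the average over $d$ independent draws is below $1/(4L)$ with probability at most $e^{-d/(32L^2)}\le1/(8k)$. Hence we can fix $\omega_1,\dots,\omega_d$ such that
$$\frac1d\sum_{j=1}^d\sin(\omega_jz)\ge\frac1{4L}\qquad\text{for all }z\in\{1,\dots,k\}.\tag{4}$$

On four ordered points, define
$$g_0=\tfrac14(1,1,1,1),\qquad g_1=\tfrac14(1,-1,-1,1),\qquad g_2=\tfrac14(\tfrac13,-1,1,-\tfrac13).$$
Direct calculation gives $\mathrm{adv}(g_1,g_0)=\mathrm{adv}(g_2,g_0)=0$ and $\mathrm{adv}(g_1,g_2)=1/12$. Thus $E_\theta=g_0+\beta(g_1\sin\theta+g_2\cos\theta)$ is a probability vector, and
$$\mathrm{adv}(E_\theta,E_{\theta'})=\frac{\beta^2}{12}\sin(\theta-\theta'),\qquad\chi^2(E_\theta\|g_0)\le2\beta^2.$$

To sample from $D_x$, cut $[0,1)$ into $d$ equal slots and choose a slot $j$ uniformly. Choose one of its four quarters according to $E_{\omega_jx}$, and output a uniform point of that quarter. Pairs of different slots cancel in the advantage. By Eq. (4), for $x>x'$,
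$$\mathrm{adv}(D_x,D_{x'})=\frac{\beta^2}{12d^2}\sum_j\sin(\omega_j(x-x'))\ge\frac{\beta^2}{48dL}=\mu.$$
With $D_*$ uniform, $\mathrm{KL}(D_x\|D_*)\le2\beta^2=O(\mu L^4)$. $\square$

We now hide a random optimal subset and count the information obtained about it, as in the noise-free bound of [4]. Eq. (2) adds a difficulty, because it forces every evaluation to reveal $f$ coarsely. A perceptron-style mistake bound shows that this coarse part is almost always predictable.

**Theorem 1.** *For all $\alpha,\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $k\le cn$ and $k^{-1/5}\le\delta\le c$. If an algorithm has ratio $\alpha$ for all coverage functions and all noise satisfying Eqs. (1) and (2), then its cost is at least*
$$\frac{ck}{\delta\ln^4k}.$$
*If it is duel-based, then its cost is at least $ck/\delta^2$.*

*Proof.* Constants may depend on $\alpha$ and $\epsilon$. Note that $k\ge c^{-5}$ is large. By Markov's inequality, stopping the algorithm after $2/\alpha$ times its cost loses at most $(\alpha/2)OPT$. After halving $\alpha$, we may thus assume that it makes a fixed number $Q$ of evaluations. We may also assume $Q\le k^{7/5}$, since otherwise $Q\ge k/\delta^2$.

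**The instance.** Let $\ell=\lceil8/\alpha\rceil$ and $a=\lceil\alpha k/8\rceil\le\alpha k/4$. Fix $k$ disjoint classes of $\ell$ items each, with union $V_0$. Let $R$ contain one independent uniform item from each class. Define
$$f(S)=a+|S\cap R|\qquad\text{for }S\ne\emptyset.$$
This is a coverage function: all items cover the same $a$ elements, and each item of $R$ covers one more of its own. We have $OPT=a+k$.

Take the distributions of Lemma 1 with $\mu=4\delta$, using (b) for general algorithms and (a) for duel-based ones. Let $\zeta=\epsilon a/2$ and $F(\emptyset)=0$. For $S\neq\emptyset$ with $x=|S\cap R|$, let
$$F(S)=a+\zeta(N+Y),\qquad N=\lfloor x/\zeta+U\rfloor,$$
where $U$ is uniform on $[0,1)$ and $Y\sim D_x$ is independent of $U$. Then $|F(S)-f(S)|\le2\zeta\le\epsilon f(S)$, so Eq. (2) holds.

Eq. (1) is clear when the worse set is empty. Otherwise consider levels $x>x'$. Let $p_+,p_0,p_-$ be the probabilities of $N>N'$, $N=N'$ and $N<N'$. If $\lfloor x/\zeta\rfloor>\lfloor x'/\zeta\rfloor$, then $p_-=0$. If not, the fractional parts satisfy $u>u'$, and $p_-=(1-u)u'$ and $p_+=u(1-u')$. In both cases $p_-\le\min\{p_+,1/4\}$. The advantage of the better set is therefore at least
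$$p_+-p_-+\mu p_0\ge\mu(p_+-p_-+p_0)=\mu(1-2p_-)\ge2\delta.$$
Ties have probability zero, so Eq. (1) holds.

**The information needed.** Fix the algorithm's coins so that its output $X$ satisfies $\mathbb Ef(X)\ge\alpha(a+k)$ on average over $R$ and the noise. Then $\mathbb E|X\cap R|\ge3\alpha k/4$. Every fixed set $Z$ with $|Z|\le k$ satisfies $\mathbb E\,2^{|Z\cap R|}\le e^{k/\ell}$. The Donsker–Varadhan inequality gives
$$I(R;X)\ge\ln2\cdot\mathbb E|X\cap R|-k/\ell\ge\alpha k/3.\tag{5}$$

**The information obtained.** Evaluations and duels involving $\emptyset$ have known outcomes, so assume that there are none. Let $S_t$ be the $t$-th evaluated set, with corresponding variables $x_t,U_t,N_t,Y_t$. Let $s_t$ be the indicator vector of $S_t\cap V_0$, and put $\lambda=k^{8/15}$.

Starting from $z_1=0$, define the prediction $\hat x_t=\langle z_t,s_t\rangle$. If $|x_t-\hat x_t|>\lambda$, update
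$$z_{t+1}=z_t+\mathrm{sign}(x_t-\hat x_t)\frac{\lambda}{\ell k}s_t,$$
and otherwise let $z_{t+1}=z_t$. Since $\|s_t\|^2\le\ell k$, each update decreases $\|z_t-\mathbf 1_R\|^2$ by at least $\lambda^2/(\ell k)$. This quantity starts at $k$, so there are at most $\ell k^2/\lambda^2$ updates.

Call $t$ a *surprise* if an update occurs or $N_t\ne\lfloor\hat x_t/\zeta+U_t\rfloor$. Without an update, the second event has probability at most $\lambda/\zeta$. If $\pi_t$ is the probability of a surprise at $t$, then
$$\sum_t\pi_t\le\ell k^2/\lambda^2+Q\lambda/\zeta=O(k^{14/15}).$$
Let $M_t=x_t$ at a surprise and $M_t=\bot$ otherwise. Using $\pi\ln(1/\pi)\le\pi\ln Q+1/Q$, we get
$$\sum_tH(M_t)\le\sum_t\pi_t\ln\frac{e(k+1)}{\pi_t}=O(k^{14/15}\ln k).$$

By induction on $t$, the sequence $(U_t,M_t,Y_t)_{t\le Q}$ determines all $S_t$, $z_t$ and $N_t$, and hence determines $X$. Apply the chain rule for mutual information to this sequence. The variable $U_t$ contributes nothing, and $M_t$ contributes at most $H(M_t)$. Given $R$ and all earlier variables, $Y_t$ has distribution $D_{x_t}$, so it contributes at most $\max_x\mathrm{KL}(D_x\|D_*)$. Thus
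$$I(R;X)\le O(k^{14/15}\ln k)+O(Q\delta\ln^4k).$$
Together with Eq. (5), this proves the first claim.

For a duel made of evaluations $t$ and $t+1$, record only the bit $\mathbf 1[Y_t>Y_{t+1}]$ in place of $Y_t$ and $Y_{t+1}$. This bit, $N_t$ and $N_{t+1}$ determine the outcome of the duel. By Lemma 1(a), the conditional mean of the bit is $1/2$ or $1/2\pm2\delta$. Its divergence from a fair bit is therefore at most $16\delta^2$. Hence $I(R;X)\le O(k^{14/15}\ln k)+8Q\delta^2$, which proves the second claim. $\square$

The instance also satisfies $|F-f|\le\epsilon\cdot OPT$. Theorem 1 therefore also applies to the additive model of [1, Theorem 6], when the error is a fixed fraction of $OPT$.

## 5 The SMSS Algorithm

We now show that the exponent of $\delta$ in Theorem 1 is attained. The starting point is a converse to Lemma 1(b).

**Lemma 2.** *Let $D_1,\dots,D_q,D_*$ be distributions on a finite ordered set, with $\mathrm{adv}(D_j,D_i)\ge\delta$ for all $j>i$. Then at most $1+2/\sqrt\delta$ indices $i$ satisfy $\|D_i-D_*\|_1\le\sqrt\delta/2$.*

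*Proof.* For such an index, let $g_i=D_i-D_*$ and $y_i=\mathrm{adv}(g_i,D_*)$. Then $|y_i|\le\sqrt\delta/2$. For two such indices $j>i$,
$$\delta\le\mathrm{adv}(D_j,D_i)=y_j-y_i+\mathrm{adv}(g_j,g_i)\le y_j-y_i+\delta/4.$$
So the numbers $y_i$ are at least $3\delta/4$ apart, and they lie in an interval of length $\sqrt\delta$. $\square$

Thus a subset whose value ranges over many levels gives a signal of size $\sqrt\delta$, whereas a duel may give only $\delta$. Random groups of items have many levels. Our algorithm, Split-and-Merge Subset Selection (SMSS), evaluates such groups and uses the results to sort their members approximately.

Fix a current solution $X$ and a *block* $C\subseteq V$. Define the weights $w_v=f(v\mid X)$ and $w(Z)=\sum_{v\in Z}w_v$, and the *deficit*
$$\kappa=\kappa(C)=w(C)-\big(f(X\cup C)-f(X)\big).$$
By submodularity, every $Z\subseteq C$ satisfies
$$w(Z)-\kappa\le f(X\cup Z)-f(X)\le w(Z).\tag{6}$$
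In particular, $\kappa(Z)\le\kappa(C)$.

Let $q\ge1/\delta$ be an integer larger than a suitable absolute constant, and put
$$s=q^{16},\qquad K=q^{20},\qquad L=q^{22}.$$
We break ties between evaluations by independent uniform labels. This preserves Eq. (1).

Lemma 3 turns the signal about a group into a signal about its members.

**Lemma 3.** *Assume Eq. (1), $\kappa\le1$, and $w_v\le1$ on $C$. Let $P\subseteq C$ have at least $q^{51}$ items, whose weights have mean $\bar w$ and standard deviation $\sigma\ge1/q$. Draw $v_1,\dots,v_s$ independently and uniformly from $P$, and evaluate $X\cup\{v_1,\dots,v_s\}$ once. Cut the range of this evaluation into $q^3$ intervals of equal probability, and let $J$ be the index of the observed interval. Put*
$$r_v=\frac{w_v-\bar w}{\sigma},\qquad a_j=\mathbb E\,\big|\mathbb E[r_{v_j}\mid v_1,\dots,v_{j-1},J]\big|.$$
*Then $\sum_{j=1}^sa_j^2=\Omega(\delta/\ln q)$.*

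Algorithm 1 exploits this signal without knowing how the noise encodes it. It splits buckets of items according to single evaluations. It then orders the resulting classes by reliable comparisons, which are affordable because the classes are few. Alternating splits and merges is an idea from boosting by branching programs [16].

---
**Algorithm 1** Refine

**Input**: $X$, $q$, and a block $C$ whose size is a multiple of $q^{71}$

**Output**: a partition of $C$ into $K$ buckets of equal size

**Process**: Start from any such partition. Repeat the following round $\lceil c_1s\ln^2q/\delta\rceil$ times, where $c_1$ is a large absolute constant.

1. For each bucket $P$:
   - Draw $j\in\{1,\dots,s\}$ uniformly, and shuffle $P$.
   - Let the first $j-1$ items be the anchor $A$. Cut the other items into groups of size $s-j+1$, leaving any incomplete group unused.
   - Evaluate $F(X\cup A\cup G)$ once for each group $G$.
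   - List the groups by increasing evaluation, and append the remaining items of $P$. Cut this list of items into $L$ classes of equal size.
2. Sort all $KL$ classes $Z$ by $f(X\cup Z)$, using merge sort with reliable comparisons.
3. Unite each run of $L$ consecutive classes into a new bucket.
---

For $v\in C$, let $e_v$ be the absolute difference between $w_v$ and the mean weight of its final bucket.

**Lemma 4.** *Assume Eq. (1), and let $H\ge\max\{\kappa,\max_{v\in C}w_v\}$. If Refine is supplied with correct answers to its reliable comparisons, then*
$$\mathbb E\,\frac1{|C|}\sum_{v\in C}e_v\le\frac{2H}{q}.$$
*It makes at most $q^{60}$ reliable comparisons, and $O(|C|\ln^3q/\delta)$ other evaluations in expectation.*

The buckets allow us to select heavy items cheaply. Let $\mathrm{top}_h(C)$ be the sum of the $h$ largest weights in $C$.

**Lemma 5.** *Assume Eq. (1). Let $t\ge1/\delta$ be a sufficiently large power of two, and let $|C|=b=t^{288}$. Let $h=1$ or $b/t\le h\le b$. There is a procedure $\mathrm{Select}(X,C,h)$ of cost $O(b\ln^3t/\delta)$ that returns $h$ items $Z\subseteq C$ with*
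$$\mathbb E\,w(Z)\ge(1-5/t)\,\mathrm{top}_h(C)-b\kappa.$$
*It evaluates only subsets of $X\cup C$.*

The proofs of Lemmas 3 to 5 are in the supplementary material. It remains to keep the deficit small, which SMSS does by occasionally adding random items.

Let $t_0$ be the smallest power of two that is at least $1/\delta$, $1/\eta$ and the constant required by Lemma 5. In both cases below, $b=t^{288}$, and a *random block* is a uniform $b$-subset of $V$. A *fast step* is defined as follows.

- **Sparse case, $n/k\ge t_0^{288}$.** Set $t=t_0$ and $h=1$. Draw $\lceil\frac{n}{kb}\ln\frac1\eta\rceil$ independent random blocks and run Select on each. Add to $X$ the winner of a tournament among the returned items.
- **Dense case, $n/k<t_0^{288}$.** Set $t=t_0^{288}$ and $h=\lceil kb/n\rceil$, so that $b/t\le h\le b$. Draw one random block, and add to $X$ the $h$ items returned by Select.

---
**Algorithm 2** SMSS

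**Input**: $V$, a noisy objective $F$, a budget $k$, a margin $\delta$ and an accuracy $\eta$

**Output**: a subset of $V$ of size at most $k$

**Process**:

1. Starting from $X=\emptyset$, perform $b^5$ duel steps.
2. Repeat the following epoch $\lfloor(k-b^5)/(hb^2+b)\rfloor$ times: perform $b^2$ fast steps, and then add a fresh random block to $X$.
3. Return $X$.
---

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $f$ be monotone and submodular, let the noise satisfy Eq. (1), and let $k\ge(\eta\delta)^{-C_0}$. Then SMSS has ratio $1-1/e-9\eta$ and cost*
$$O_\eta\Big(\frac n\delta\ln^3\frac1\delta\Big).$$
*It runs in polynomial time and evaluates only subsets of size at most $k$.*

*Proof.* Choose $C_0$ so that $k\ge b^6$. The output has at most $k$ items. Every fast step starts with $|X|\le k-b$, so all evaluated sets are feasible. The running time is polynomial because $1/\delta\le b\le n$.

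The duel steps cost $O_\eta(b^5n/(k\delta^2))=O_\eta(n/\delta)$. In both cases a fast step costs $O_\eta((hn/k)\ln^3t/\delta)$, and there are at most $k/h$ fast steps. Since $\ln t=O_\eta(\ln(1/\delta))$, the cost bound follows.

For the ratio, let $\Gamma=\Psi+\Phi$, and let
$$\Delta(X)=\Gamma(X)-\mathbb E\,\Gamma(X\cup C'),$$
where $C'$ is a random block.

**The deficit.** List a random block $C$ in random order as $v_1,\dots,v_b$. Then
$$\kappa(C)=\sum_i\big[f(v_i\mid X)-f(v_i\mid X\cup\{v_1,\dots,v_{i-1}\})\big].$$
Given $v_i=v$, its predecessors form a uniform subset of $V\setminus\{v\}$ of size less than $b$. They can thus be coupled to lie inside a random block $C'$ that is independent of $v$. By submodularity,
$$\mathbb E\kappa(C)\le b\big(\Phi(X)-\mathbb E\Phi(X\cup C')\big)\le b\Delta(X).\tag{7}$$

A *planted block* is $\{o\}\cup C_1$, where $o$ is uniform in $X^*$ and $C_1$ is a uniform $(b-1)$-subset of $V\setminus\{o\}$. Its deficit is $\kappa(C_1)+f(o\mid X)-f(o\mid X\cup C_1)$. Couple $C_1$ inside $C'$ in the same way. The expected deficit is then at most
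$$b\big(\Phi(X)-\mathbb E\Phi(X\cup C')\big)+\Psi(X)-\mathbb E\Psi(X\cup C')\le b\Delta(X).\tag{8}$$

**One fast step.** We claim that the expected gain of a fast step from $X$ is at least
$$(1-7\eta)h\Psi(X)-2b^2\Delta(X).\tag{9}$$

In the dense case, $N=|C\cap X^*|$ has mean $h_0=kb/n\ge b/t$ and variance at most $h_0$. Given $N$, the intersection is a uniform $N$-subset of $X^*$. Hence
$$\mathbb E\,\mathrm{top}_h(C)\ge\mathbb E\min\{N,h\}\,\Psi(X)\ge(h_0-\sqrt{h_0})\Psi(X)\ge(1-\eta)h\Psi(X).$$
The gain is at least $w(Z)-\kappa$ by Eq. (6). Lemma 5 and Eq. (7) now give Eq. (9).

In the sparse case, a random block meets $X^*$ with probability $p\ge1-e^{-kb/n}\ge kb/(2n)$. So some block meets $X^*$ with probability at least $1-\eta$. Condition on this event, take the first such block $C$, and choose $o$ uniformly from $C\cap X^*$. By symmetry $o$ is uniform in $X^*$, so $\mathbb E\,\mathrm{top}_1(C)\ge\Psi(X)$.

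The density of $(o,C)$ relative to the planted distribution is $kb/(np|C\cap X^*|)\le2$. By Lemma 5 and Eq. (8), the item selected from $C$ has expected weight at least $(1-5\eta)\Psi(X)-2b^2\Delta(X)$. The tournament succeeds with conditional probability at least $1-\eta$, and gains are nonnegative. This gives Eq. (9).

**Summing over the steps.** Let $X_e$ be the solution at the start of epoch $e$. By Eq. (3), a duel step from $X$ gains at least $\Gamma(X)/3$ in expectation. Since $\Gamma$ is nonincreasing and $f(X_1)\le OPT$, we obtain
$$\mathbb E\Gamma(X_1)\le3\,OPT/b^5.$$

Consider a fast step from $X$ in epoch $e$. The block $C'$ added at the end of this epoch is independent of $X$. Also, $X_e\subseteq X$ and $X\cup C'\subseteq X_{e+1}$. Therefore $\mathbb E\Delta(X)\le\mathbb E[\Gamma(X_e)-\Gamma(X_{e+1})]$. The error terms in Eq. (9) telescope, and their total expectation is at most
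$$2b^2\cdot b^2\cdot3\,OPT/b^5\le\eta\,OPT.$$

Apart from these terms, each fast step multiplies $OPT-\mathbb Ef(X)$ by at most $1-(1-7\eta)h/k$. Since $k\ge b^6$, there are at least $(1-3/b)k/h\ge(1-\eta)k/h$ fast steps. The final gap is thus at most $(e^{-1+8\eta}+\eta)OPT\le(1/e+9\eta)OPT$. $\square$

Compared with [1, Theorem 5] on submodular objectives, Theorem 2 removes $1/\delta$ from the exponent of $n$ and removes the factor $\frac{1-\epsilon}{1+\epsilon}$ from the ratio. Compared with Proposition 1, it saves a factor of nearly $1/\delta$. Combining Proposition 1 with the two theorems gives the optimal costs for linear budgets.

**Corollary 1.** *Fix $\alpha\in(0,1-1/e)$ and $\epsilon\in(0,1)$. There is $c>0$ such that the following holds for every fixed $\rho\in(0,c]$, all large $n$, $k=\lfloor\rho n\rfloor$ and $n^{-c}\le\delta\le c$. For monotone submodular objectives under Eqs. (1) and (2), the least cost of achieving ratio $\alpha$ lies between*
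$$\Omega\Big(\frac n{\delta\ln^4n}\Big)\quad\text{and}\quad O\Big(\frac n\delta\ln^3\frac1\delta\Big).$$
*Among duel-based algorithms it is $\Theta(n/\delta^2)$.*

## 6 Conclusion

We have studied the cost of subset selection under the margin assumption behind PONSS. For submodular objectives in the range of Corollary 1, a margin $\delta$ multiplies the cost by $1/\delta$, up to logarithmic factors. Reducing each pair of evaluations to one comparison bit raises this factor to $1/\delta^2$.

Three limitations remain. For $k$ much smaller than $n$, our bounds leave a gap between $k/\delta$ and $n/\delta$. The lower bound applies to the wider class of monotone objectives in [1], but the analysis of SMSS needs submodularity. Finally, $C_0$ is very large, so SMSS establishes the asymptotic cost and is not a practical method.

# Supplementary Material: Detailed Proofs

All implied constants in this part are absolute.

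**Proof of Lemma 3.** Let $\xi_j=r_{v_j}/\sqrt s$ and $S_j=\xi_1+\dots+\xi_j$. Then $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2=1/s$ and $|\xi_j|\le q^{-7}$. Let $G$ be a standard Gaussian variable.

*Step 1: an expansion, by Lindeberg's replacement method.* Let $\varphi$ be smooth, with $|\varphi|\le1$ and $|\varphi^{(i)}|=O(q^i)$ for $i\le3$. Put
$$u_j(x)=\mathbb E\varphi\big(x+\sqrt{1-j/s}\,G\big).$$
These functions obey the same derivative bounds. Gaussian integration by parts also gives $|u_j'|\le\sqrt{s/(s-j)}$ for $j<s$.

Since $u_{j-1}(x)=\mathbb Eu_j(x+G/\sqrt s)$, Taylor's theorem gives
$$u_j(S_j)-u_{j-1}(S_{j-1})=u_j'(S_{j-1})\xi_j+\tfrac12u_j''(S_{j-1})(\xi_j^2-1/s)+O\big(q^3(|\xi_j|^3+s^{-3/2})\big).$$
Sum this over $j$. The second-order terms are martingale differences, so their sum has $L^2$ norm $O(q^2\cdot q^{-7})$. The third-order terms have total expectation $O(q^3\cdot q^{-7})$. The first-order term with $j=s$ is $O(q^{-6})$. Thus
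$$\varphi(S_s)-\mathbb E\varphi(G)=\sum_{j<s}u_j'(S_{j-1})\xi_j+\mathcal R_\varphi,\qquad\mathbb E|\mathcal R_\varphi|=O(q^{-4}).\tag{10}$$

*Step 2: a chain of distributions.* Fix a nonzero smooth function $\theta:\mathbb R\to[0,1]$ supported in $[0,1]$. For $i=1,\dots,q$, let $\theta_i(x)=\theta(2qx-2i+1)$. These functions have supports in $[0,1]$ that are at least $1/(2q)$ apart. Taking expectations in Eq. (10) gives
$$p_i:=\mathbb E\theta_i(S_s)=\mathbb E\theta_i(G)+O(q^{-4})=\Omega(1/q).$$
Let $D_*$ be the distribution of $J$, which is uniform. Let $D_i$ be the distribution of $J$ after reweighting the tuple $(v_1,\dots,v_s)$ by $\theta_i(S_s)/p_i$.

Draw independent tuples under the reweightings $i'>i$. Their total weights differ by at least $\sigma\sqrt s/(2q)>1\ge\kappa$. If neither tuple repeats an item, then Eqs. (6) and (1) give the first evaluation an advantage of at least $2\delta$.

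A repeated item has probability $O(qs^2/|P|)=O(q^{-18})$. Passing from evaluations to interval indices changes their comparison only if they fall in the same interval. This has probability at most $\max_yD_i(y)\le q^{-3}/p_i=O(q^{-2})$. Since $\delta\ge1/q$, we get $\mathrm{adv}(D_{i'},D_i)\ge\delta$.

By Lemma 2, at least $q-1-2\sqrt q\ge q/2$ indices satisfy $\|D_i-D_*\|_1>\sqrt\delta/2$. Hence
$$\sum_ip_i\|D_i-D_*\|_1=\Omega(\sqrt\delta).\tag{11}$$

*Step 3: combining the two.* For each interval index $y$, let
$$\varphi_y=\sum_i\mathrm{sign}\big(D_i(y)-D_*(y)\big)\,\theta_i.$$
The supports of the $\theta_i$ are disjoint, so Eq. (10) applies to every $\varphi_y$. Use it with $y=J$ and take expectations. The left side becomes
$$\mathbb E\varphi_J(S_s)-\sum_yD_*(y)\,\mathbb E\varphi_y(G)=\sum_ip_i\|D_i-D_*\|_1+O(q^{-3}).$$

On the right side, the coefficient of $\xi_j$ is a function of $v_1,\dots,v_{j-1},J$ and is bounded by $\sqrt{s/(s-j)}$. The $j$-th term therefore has expectation at most $a_j/\sqrt{s-j}$. The remainder contributes at most $\sum_y\mathbb E|\mathcal R_{\varphi_y}|=O(1/q)$.

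As $\sqrt\delta\ge q^{-1/2}$, Eq. (11) yields $\sum_{j<s}a_j/\sqrt{s-j}=\Omega(\sqrt\delta)$. Since $\sum_{j<s}1/(s-j)=O(\ln q)$, the Cauchy–Schwarz inequality completes the proof. $\square$

**Proof of Lemma 4.** The case $H=0$ is trivial. Rescaling $f$ affects neither Eq. (1) nor the algorithm, so assume $H=1$. Let $m=|C|/K\ge q^{51}$ be the bucket size. Let $W$ be the average over buckets of the variance of the weights in a bucket. We analyze one round, conditioned on the buckets at its start.

*Splitting.* Consider a bucket $P$ with $\sigma\ge1/q$, and use the notation of Lemma 3. Note that $|r_v|\le q$ and $a_j\le1$. Let $B$ be the variance of the $L$ class means obtained from $P$.

Fix $j$, and define
$$\psi(v_1,\dots,v_{j-1},J)=\mathrm{sign}\,\mathbb E[r_{v_j}\mid v_1,\dots,v_{j-1},J].$$
The evaluation is symmetric in the sampled items, so $\mathbb E[\psi\,r_{v_i}]=a_j$ for every $i\ge j$.

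In Refine, the anchor followed by any one group is a uniform $s$-tuple without repetitions. Its distribution is within total variation distance $s^2/m$ of independent sampling. For an item $v$ in a group, let $\psi_v$ be the value of $\psi$ at the anchor and the interval index of that group's evaluation. For the fewer than $s$ other items, let $\psi_v=0$. Then
$$\mathbb E\Big[\frac1m\sum_{v\in P}\psi_vr_v\,\Big|\,j\Big]\ge a_j-\frac{3qs^2}m\ge a_j-3q^{-18}.$$

Along the list formed by Refine, $\psi_v$ changes at most $q^3$ times. It is thus constant on all but at most $q^3$ classes. The constant classes contribute at most $\sqrt B/\sigma$ in total, by the Cauchy–Schwarz inequality. Each other class contributes at most $q/L$. So
$$\frac1m\sum_{v\in P}\psi_vr_v\le\frac{\sqrt B}\sigma+q^{-18}.$$

By Jensen's inequality, $\mathbb E[B\mid j]\ge\sigma^2(a_j^2-8q^{-18})$. Averaging over $j$ and applying Lemma 3 gives
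$$\mathbb EB\ge\tau\sigma^2,\qquad\text{where }\tau=\frac{c_2\delta}{s\ln q}\ge q^{-18}$$
and $c_2>0$ is an absolute constant. Hence $\mathbb EB\ge\tau(\sigma^2-q^{-2})$ for every bucket, including those with $\sigma<1/q$. By the law of total variance, the expected average variance within classes is at most $W-\tau(W-q^{-2})$.

*Merging.* The numbers $(f(X\cup Z)-f(X))/|Z|$ lie in $[0,1]$ and are nondecreasing along the sorted list of classes. Their ranges within the $K$ new buckets therefore sum to at most 1. By Eq. (6), each class mean exceeds the corresponding number by an amount in $[0,L/m]$.

The variance of numbers in $[0,1]$ is at most their range. So merging increases the average variance by at most $1/K+L/m\le2q^{-20}\le2\tau q^{-2}$.

Altogether, the new average variance $W'$ satisfies
$$\mathbb EW'\le(1-\tau)W+3\tau q^{-2}.$$
For $c_1\ge2/c_2$ there are at least $2\ln q/\tau$ rounds, so finally $\mathbb EW\le4q^{-2}$. The bound on the mean of $e_v$ follows from the Cauchy–Schwarz inequality.

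*Cost.* The group size is uniform in $\{1,\dots,s\}$. Step 1 of a round therefore makes at most $|C|(1+\ln s)/s$ evaluations in expectation, which gives $O(|C|\ln^3q/\delta)$ over all rounds. There are $O(q^{17}\ln^2q)$ rounds with $O(q^{42}\ln q)$ reliable comparisons each, for a total of at most $q^{60}$. $\square$

**Proof of Lemma 5.** Let $q=t^4$, so that $b=q^{72}$. All reliable comparisons use error $b^{-2}$. Each procedure below calls Refine once and makes $O((b/t)\ln t)\le b$ reliable comparisons in total. Since $t\ge1/\delta$, its cost is $O(b\ln^3t/\delta)$.

Consider the idealized run in which every wrong comparison is corrected. It differs from the real run with probability at most $1/b\le1/t$. It is therefore enough to show that the idealized run loses at most $(4/t)\,\mathrm{top}_h(C)+b\kappa$ in expectation.

*The case $h=1$.* Run Refine on $C$, and then perform $\log_2t$ halving rounds. In each round:

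1. Pair the surviving items within each bucket, and call one item of each pair left and the other right.
2. Partition all pairs uniformly at random into batches of $t$ pairs.
3. In each batch, compare $X$ plus the left items with $X$ plus the right items, and keep the winning side.

Finally, return the best of the $b/t$ survivors, found by reliable comparisons.

Let $\bar e=\frac1b\sum_{v\in C}e_v$. In a given round, let $v$ be a heaviest survivor and $v'$ its partner. Let $E$ be the sum of $e_u$ over the items of the other $t-1$ pairs in their batch. There are at least $b/t$ pairs, so the conditional expectation of $E$ is at most $t^2\bar e$.

Partners share a bucket, so the other pairs change the weight difference between the two sides by at most $E$. If the side of $v$ loses, Eq. (6) gives $w_{v'}\ge w_v-E-\kappa$. The largest surviving weight thus drops by at most $t^2\bar e+\kappa$ in expectation per round.

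Apply Lemma 4 with $H=\mathrm{top}_1(C)+\kappa$. The total expected loss is at most
$$\log_2t\cdot\Big(\frac{2H}{t^2}+\kappa\Big)\le\frac2t\,\mathrm{top}_1(C)+(t+1)\kappa.$$

*The case $h\ge b/t$.* Cut $C$ into groups $G$ of $t$ items, sort them by $f(X\cup G)$, and set aside the best $b/t^2$ groups. The gains $f(X\cup G)-f(X)$ sum to at most $w(C)$, so every other group has gain at most $t^2w(C)/b$. By monotonicity, the same bound holds for the weight of each remaining item.

The number $b-b/t$ of remaining items is a multiple of $q^{71}$. Run Refine on them, and note that Lemma 4 applies with $H=t^2w(C)/b+\kappa$.

Choose a uniform representative from each bucket. Sort the representatives together with the set-aside items by $f(X\cup\{v\})$, which sorts them by weight. Let $\hat w_v=w_v$ for a set-aside item. For any other item, let $\hat w_v$ be the weight of its representative. The sorted list identifies $h$ items with the largest $\hat w_v$, and we return them.

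The loss relative to $\mathrm{top}_h(C)$ is at most $\sum_v|w_v-\hat w_v|$. Its expectation is at most
$$2\,\mathbb E\sum_ve_v\le\frac{4bH}{q}=\frac{4w(C)}{t^2}+\frac{4b\kappa}{t^4}\le\frac4t\,\mathrm{top}_h(C)+b\kappa,$$
where the last inequality uses $w(C)\le(b/h)\,\mathrm{top}_h(C)\le t\cdot\mathrm{top}_h(C)$. $\square$
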